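\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[margin=0.75in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ind}[1]{\,\mathbf{1}_{\{#1\}}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{Long-memory L\'evy-driven moving averages\\ observed at stopping times of their noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A L\'evy-driven moving average with a regular kernel and memory parameter $d\in(0,1/2)$ is observed at renewal times produced by a stopping rule of its own noise. The gaps have a regularly varying tail of index $\alpha\in(0,1]$, or a finite mean, which counts as $\alpha=1$. Suppose that the noise has finite variance and a moment of order greater than $p_*=1/\max(\alpha/2,\alpha+d-1/2)$. We prove that, for every rule, the centered partial sums have the same order as under independent sampling, and are asymptotically normal exactly when $\alpha=1$ or $\alpha\le1-2d$. Whenever $p_*>2$, this exponent cannot be lowered. The non-Gaussian limit depends on the rule: for $d>1/4$, the first passage times of a Brownian noise give an asymmetric limit, which is therefore not a normal variance mixture.
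\end{abstract}

\section{Introduction}

Observation times are often irregular because they are triggered by the system under observation. A price is recorded after a large move, and a sensor reports when a level is crossed. The effect of such endogenous times on high-frequency statistics has been examined by \citet{RT} and \citet{Li}, among others. We examine their effect on a long-memory process.

Let $(L_t)_{t\in\mathbb R}$ be a centered L\'evy process with $L_0=0$ and $\Var(L_1)=1$, and let $0<d<1/2$. We use kernels of the following type.
\begin{enumerate}
\item[(K)] The function $a$ is right-continuous and of bounded variation on $[0,\infty)$, it is $C^2$ on $[t_0,\infty)$ for some $t_0\ge1$, and, as $t\to\infty$,
$$
a(t)\sim t^{d-1},\qquad a'(t)\sim(d-1)t^{d-2},\qquad a''(t)=O(t^{d-3}).
$$
\end{enumerate}
Examples are $(1+t)^{d-1}$ and the fractional noise kernel $(t^d-(t-1)_+^d)/d$. Put $a=0$ on $(-\infty,0)$, and for $t\ge0$ write $a(t)=m((t,\infty))$, with $m$ a finite signed measure on $(0,\infty)$. The moving average
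\begin{equation}\label{X}
X_t=\int_{-\infty}^t a(t-s)\,dL_s=\int_{(0,\infty)}(L_t-L_{t-u})\,m(du)
\end{equation}
is defined path by path by the second expression, so it can be evaluated at any random time.

We call a sequence of finite random times $0=T_0<T_1<\cdots$, with gaps $\Delta_k=T_k-T_{k-1}$, a \emph{stopping scheme} if the following two conditions hold.
\begin{enumerate}
\item[(S1)] $\Delta:=\Delta_1$ is a stopping time of a filtration in which $(L_t)_{t\ge0}$ is a L\'evy process.
\item[(S2)] The cycles $\xi_k=\big(\Delta_k,(L_{T_{k-1}+t\wedge\Delta_k}-L_{T_{k-1}})_{t\ge0}\big)$, $k\ge1$, are iid and independent of $(L_t)_{t\le0}$.
\end{enumerate}
Any positive finite stopping rule, possibly randomized, gives a stopping scheme when it is restarted after each observation. A renewal process independent of $L$ is a special case. Our object is
$$
S_n=\sum_{k=1}^nY_k,\qquad Y_k=X_{T_k},
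$$
under one of two assumptions on the gaps.
\begin{enumerate}
\item[(A1)] $\E(\Delta)<\infty$. In this case we set $\alpha=1$.
\item[(A2)] $\E(\Delta)=\infty$, and $P(\Delta>x)$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$.
\end{enumerate}

Much is known when the times are independent of the process. \citet{BC} proved central limit theorems for short-memory L\'evy-driven moving averages, and \citet{PV} found that heavy-tailed gaps reduce long memory. The closest works are \citet{OP24}, for linear processes, and \citet{OP26}, for the process \eqref{X} with a more general kernel. Assuming only a finite variance, they show that $S_n$ is asymptotically normal if $\alpha=1$ or $\alpha\le1-2d$, and that the limit is a normal variance mixture if $1-2d<\alpha<1$. Their proofs condition on $(T_k)$ and treat $S_n$ as a linear form in the noise with fixed coefficients. This is impossible for a general stopping scheme, since the conditioning changes the law of $L$.

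We ask which parts of their theorem are determined by the law of the gaps alone. Put
$$
H=\max\Big(\frac12,\,1-\frac{1-2d}{2\alpha}\Big),\qquad p_*=\frac1{\alpha H},
$$
and consider the moment condition
\begin{enumerate}
\item[(M)] $\E|L_1|^p<\infty$ for some $p\ge2$ with $p>p_*$.
\end{enumerate}
It holds automatically when $\alpha>1-d$. Our answer has three parts.

First, under (K) and (M), the order of the fluctuations and the region of asymptotic normality are the same for every stopping scheme (Theorem~\ref{main}). This includes the critical line $\alpha=1-2d$, and nothing is assumed about the behaviour of $L$ within a cycle. Second, the normal variance mixture need not survive: for $d>1/4$, first passage times give an asymmetric limit (Theorem~\ref{passage}). Third, for every $\alpha<1-d$ the exponent $p_*$ is sharp. Below it, a scheme can produce a stable limit with infinite variance, on a larger scale, from a process with finite variance (Theorem~\ref{stable}).

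The proofs decompose \eqref{X} according to the lag $u$. Section~\ref{sec:lag} bounds the contribution of one lag, and Section~\ref{sec:main} derives the theorems. The most delicate point is that no rule can cancel the variance when $\alpha\le1-2d$. It is established, with the other lemmas, in Section~\ref{sec:tech}.

\section{Moment bounds for the noise seen from the observation times}\label{sec:lag}

We assume (M) in this section. The letters $c,C$ denote positive constants that may depend on the model and on fixed exponents. The number of observations in a cluster of duration $u$ is measured by
$$
U(u)=\frac{u}{\E(\Delta\wedge u)}.
$$
This function is continuous, nondecreasing, at least $1$, and regularly varying with index $\alpha$. It satisfies
\begin{equation}\label{U}
U(yu)\le yU(u)\quad(y\ge1),\qquad 1\ge U(u)P(\Delta>u)\to1-\alpha\quad(u\to\infty).
\end{equation}
We refer to \citet{BGT} for Karamata's theorems and Potter's bounds. Since $1-e^{-x}\ge(1\wedge x)/2$,
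\begin{equation}\label{small}
P(T_k\le u)\le e\,\big(\E e^{-\Delta/u}\big)^k\le\exp\Big(1-\frac{k}{2U(u)}\Big).
\end{equation}
The renewal measure $\rho=\sum_{k\ge0}P(T_k\in\cdot)$ thus satisfies $\rho[0,u]\le CU(u)$. The Tauberian theorem gives $\rho[0,u]\sim cU(u)$.

The sequence $(Y_k)$ is in general neither centered nor stationary. To obtain a stationary version, take further independent copies $\xi_0,\xi_{-1},\ldots$ of $\xi_1$ and glue them to the left of the origin. This defines times $(T_k)_{k\in\mathbb Z}$ and a path $\tilde L$ on $\mathbb R$ which equals $L$ on $[0,\infty)$. Let $\F_k=\sigma(\xi_i,i\le k)$ and
$$
R_k(u)=\tilde L_{T_k}-\tilde L_{T_k-u},\qquad
\omega(u)=\sup_{0\le v\le u\wedge\Delta}|L_\Delta-L_{\Delta-v}|.
$$
The sequence $(R_k)$ is stationary. The first lemma says that the noise remains diffusive when it is read backwards from an observation time, but that $p$ moments are reduced to fewer than $p\alpha$.

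\begin{lem}\label{moments}
Let $u\ge1$.
\begin{enumerate}[(i)]
\item If $1<q<p\alpha$, then $\big\|\sup_{v\le u}|R_0(v)|\big\|_q\le C\sqrt u$.
\item If $2\alpha<q<p\alpha$, then $\E\,\omega(u)^q\le Cu^{q/2}/U(u)$.
\end{enumerate}
\end{lem}

Call a sequence $Z_k=F(\xi_k,\xi_{k-1},\ldots)$ \emph{$u$-local} if replacing $(\xi_i)_{i\le0}$ by an independent copy leaves $Z_k$ unchanged on $\{T_{k-1}>u\}$. Write $\theta(q)=\max(1/q,1/2)$.

\begin{lem}\label{local}
Let $(Z_k)$ be $u$-local, let $1<q<r$, and put $\Lambda=\max_{l\le\lceil U(u)\rceil}\|Z_1+\cdots+Z_l\|_r$. If $\Lambda<\infty$ and $n\ge U(u)$, then
$$
\Big\|\sum_{k=1}^n(Z_k-\E Z_k)\Big\|_q\le C_{q,r}\,\Lambda\,\big(n/U(u)\big)^{\theta(q)}.
$$
\end{lem}

Define
$$
Q_n(v)=\sum_{k=1}^n(L_{T_k}-L_{T_k-v}),\qquad \tilde Q_n(v)=\sum_{k=1}^nR_k(v),
$$
so that $S_n=\int Q_n\,dm$. The next proposition takes the place of the conditional isometry.

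\begin{prop}\label{lag}
Let $1<q<p\alpha$ and $\theta=\theta(q)$. For $u\ge1$, $0<v\le u$ and $n\ge1$,
\begin{align}
\|Q_n(v)-\tilde Q_n(v)\|_q&\le C\sqrt u\,\big(n\wedge U(u)\big),\label{lag1}\\
\|Q_n(v)-\E Q_n(v)\|_q+\|\tilde Q_n(v)-\E\tilde Q_n(v)\|_q&\le C\sqrt u\,n^\theta\big(n\wedge U(u)\big)^{1-\theta}.\label{lag2}
\end{align}
Moreover, $Y_k$ is integrable and $\E(Y_k)\to\mu:=\int\E R_0(u)\,m(du)$.
\end{prop}

\begin{proof}
We have
$$
|L_{T_k}-L_{T_k-v}-R_k(v)|\le\ind{T_k\le u}\sup_{0\le s\le u}\big(|R_0(s)|+|L_{-s}|\big).
$$
The supremum is independent of $T_k$. Its $L^q$ norm is at most $C\sqrt u$, by Lemma~\ref{moments} and the inequalities of Doob and Rosenthal. Summing over $k$ with \eqref{small} gives \eqref{lag1}. Since $\int\sqrt{1\vee u}\,|m|(du)<\infty$, dominated convergence gives the last assertion.

By \eqref{lag1}, it is enough to prove \eqref{lag2} for $\tilde Q_n$. If $n\le U(u)$, use Lemma~\ref{moments} and the triangle inequality. Otherwise apply Lemma~\ref{local} to $R_k(v)$, with $q<r<p\alpha$ and $\Lambda\le C\sqrt u\,U(u)$.
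\end{proof}

\section{Limit laws for the partial sums}\label{sec:main}

For large $n$, define $b_n$ by $U(b_n)=n$, and let
$$
s_n^2=\begin{cases}
n^2b_n^{2d-1},&\text{if }\alpha>1-2d,\\[2pt]
n\int_1^{b_n}u^{2d-2}U(u)\,du,&\text{if }\alpha\le1-2d.
\end{cases}
$$
The sequence $s_n$ is regularly varying with index $H$. It depends only on $d$ and the law of $\Delta$. Put
$$
B^n_x=T_{[nx]}/b_n\quad(0\le x\le1),\qquad W^n_t=L_{b_nt}/\sqrt{b_n}\quad(t\in\mathbb R).
$$
By the classical invariance principles, $W^n$ converges in law to a two-sided Brownian motion $W$, and $B^n$ to an $\alpha$-stable subordinator $B$, with $B_x=x$ if $\alpha=1$. Hence the pair $(B^n,W^n)$ is tight in the product of the Skorokhod spaces. In a joint limit, $B$ and $W$ may be dependent; see \citet{GP} for exits from square root boundaries.

For a subsequential limit $(B,W)$, define
\begin{equation}\label{Xi}
Q(v)=\int_0^1(W_{B_x}-W_{B_x-v})\,dx,\qquad
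\Xi(B,W)=(1-d)\int_0^\infty v^{d-2}\big(Q(v)-\E Q(v)\big)\,dv.
\end{equation}
The convergence of the last integral for $\alpha>1-2d$ is proved below. The centering must stay inside the integral, as in Varadhan's renormalization of self-intersection functionals \citep[see][]{CR}. We write $N$ for a standard normal variable.

\begin{thm}\label{main}
Assume {\rm(K)} and {\rm(M)}, and let $(T_k)$ be any stopping scheme satisfying {\rm(A1)} or {\rm(A2)}.
\begin{enumerate}[(i)]
\item If $\alpha=1$, then
$$
\frac{S_n-\E S_n}{s_n}\dto\left(\frac{\Gamma(d)\Gamma(1-2d)}{d(2d+1)\Gamma(1-d)}\right)^{1/2}N.
$$
\item If $1-2d<\alpha<1$, then $(S_n-\E S_n)/s_n$ is tight. It converges in law to $\Xi=\Xi(B,W)$ along any subsequence on which $(B^n,W^n)\dto(B,W)$. Every such limit satisfies $\E e^{\varepsilon\Xi^2}=\infty$ for all $\varepsilon>0$, so it is neither constant nor Gaussian.
\item If $\alpha\le1-2d$, then $cs_n^2\le\Var(S_n)\le Cs_n^2$ for large $n$, and
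$$
(\Var(S_n))^{-1/2}(S_n-\E S_n)\dto N.
$$
\end{enumerate}
\end{thm}

By convergence of types, no affine normalization gives a nondegenerate Gaussian limit in case (ii). If $B$ and $W$ are independent, then, given $B$, the variable $\Xi$ is centered Gaussian with variance proportional to $\int_{[0,1]^2}|B_x-B_y|^{2d-1}dx\,dy$. This is the mixture of \citet{OP26}. First passage times lead outside the class of such mixtures.

\begin{thm}\label{passage}
Assume {\rm(K)} with $1/4<d<1/2$. Suppose that $L$ has no positive jumps and that $\E|L_1|^p<\infty$ for some $p>1/d$. Then $T_k=\inf\{t\ge0:L_t>k\}$, $k\ge1$, is a stopping scheme with $\alpha=1/2$, and
$$
n^{-2d}(S_n-\E S_n)\dto\Xi(\tau,W),\qquad\tau_x=\inf\{t\ge0:W_t>x\}.
$$
The law of $\Xi(\tau,W)$ is not symmetric about any point.
\end{thm}

The last theorem shows what can happen without (M). Note that $p_*>2$ exactly when $\alpha<1-d$.

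\begin{thm}\label{stable}
Assume {\rm(K)}, and let $0<\alpha<1-d$ and $2<\beta<p_*$. There exist a symmetric L\'evy process with unit variance and finite moments of all orders less than $\beta$, and a stopping scheme with $P(\Delta>x)\sim cx^{-\alpha}$, such that $n^{-1/(\alpha\beta)}S_n$ converges to a nondegenerate symmetric stable law of index $\alpha\beta<2$. In particular, $(S_n-c_n)/s_n$ is not tight for any constants $c_n$.
\end{thm}

We do not settle the case where $p_*\ge2$ and $L_1$ has a moment of order $p_*$ but none higher.

\begin{proof}[Proof of Theorem~\ref{main}]
{\bf Convergence in (i) and (ii).}
Here $1/2<H<1$. Choose $q\in(1/H,p\alpha)$, so that $\theta=\theta(q)<H$ and
$$
\delta:=d-\tfrac12+\alpha(1-\theta)=\alpha(H-\theta)>0.
$$
We work along a subsequence on which $(B^n,W^n)\dto(B,W)$. Put
$$
\hat Q_n(v)=\frac{Q_n(b_nv)}{n\sqrt{b_n}}=\frac1n\sum_{k=1}^n\Big(W^n_{B^n_{k/n}}-W^n_{B^n_{k/n}-v}\Big),
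$$
so that
\begin{equation}\label{scaled}
\frac{S_n-\E S_n}{s_n}=\int\big(\hat Q_n(v)-\E\hat Q_n(v)\big)\,b_n^{1-d}m(b_n\,dv).
\end{equation}
In a Skorokhod representation, $W^n\to W$ locally uniformly, and $B^n_x\to B_x$ boundedly for almost every $x$. Hence $\hat Q_n\to Q$ locally uniformly. By Lemma~\ref{moments} and \eqref{lag1}, $\|\hat Q_n(v)\|_q\le C\sqrt v$ for $v\ge1/b_n$, so $\E\hat Q_n\to\E Q$ boundedly on $[\varepsilon,1/\varepsilon]$. On this interval the density of $b_n^{1-d}m(b_n\,dv)$ tends uniformly to $(1-d)v^{d-2}$. The part of \eqref{scaled} over $[\varepsilon,1/\varepsilon]$ therefore converges to the corresponding part of \eqref{Xi}.

By \eqref{lag2}, the rest of \eqref{scaled} has $L^q$ norm at most
$$
\frac C{s_n}\left(n^\theta+n^\theta\int_1^{\varepsilon b_n}u^{d-3/2}U(u)^{1-\theta}du+n\int_{b_n/\varepsilon}^\infty u^{d-3/2}du\right).
$$
By Karamata's theorem, its upper limit is at most $C(\varepsilon^\delta+\varepsilon^{1/2-d})$. Also, \eqref{lag2} and Fatou's lemma give
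$$
\|Q(v)-\E Q(v)\|_q\le C\sqrt v\,(1\wedge v)^{\alpha(1-\theta)}.
$$
So \eqref{Xi} converges absolutely in $L^q$, and $\E(\Xi)=0$. Letting $\varepsilon\to0$ proves the convergence to $\Xi$. Tightness follows from that of $(B^n,W^n)$.

If $\alpha=1$, then $B_x=x$ and $\Xi=\int\int_0^1(x-s)_+^{d-1}dx\,dW_s$ for every subsequence. This variable is Gaussian, with variance
$$
\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)}\int_{[0,1]^2}|x-y|^{2d-1}dx\,dy,
$$
which proves (i).

\medskip\noindent{\bf The tails in (ii).}
By (S2), $(W_t)_{t\le0}$ is independent of $\mathcal G=\sigma(B,(W_t)_{t\ge0})$. Its contribution to \eqref{Xi} is
$$
G=-(1-d)\int_0^1\int_0^\infty(B_x+s)^{d-2}W_{-s}\,ds\,dx.
$$
This converges absolutely in $L^1$, because $\E B_x^{d-1/2}=Cx^{(d-1/2)/\alpha}$ is integrable on $[0,1]$. The difference $\Xi-G$ is $\mathcal G$-measurable. Given $\mathcal G$, the variable $G$ is centered Gaussian with variance
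\begin{equation}\label{Theta}
\Theta=\int_0^\infty\Big(\int_0^1(B_x+s)^{d-1}dx\Big)^2ds\ge B_1^{2d-1}.
\end{equation}
Shifting a centered normal law can only decrease the mass of $[-y,y]$. Hence
\begin{equation}\label{shift}
P(|\Xi|>y)\ge P(|G|>y),\qquad y>0.
\end{equation}
Since $\Theta$ is unbounded, $\E e^{\varepsilon G^2}=\infty$ for all $\varepsilon>0$. This proves (ii).

\medskip\noindent{\bf Proof of (iii).}
Now $H=1/2$ and $p\alpha>2$. For $j\ge0$, put
$$
u_j=2^jt_0,\qquad U_j=U(u_j),\qquad\gamma_j=u_j^{2d-1}U_j,\qquad w_j=\sqrt{\gamma_jU_j},\qquad V_J=\sum_{j=0}^J\gamma_j.
$$
Potter's bounds give
\begin{equation}\label{potter}
U_i/U_j\le C2^{-\alpha(j-i)/2},\qquad i\le j.
\end{equation}
Since $\gamma_{j+1}/\gamma_j\to2^{\alpha+2d-1}\le1$, we also have
\begin{equation}\label{top}
\gamma_{J-l}/V_J\to0\quad\text{as }J\to\infty,\text{ for each fixed }l\ge0.
\end{equation}
Let $m_0$ be the restriction of $m$ to $(0,u_0]$, and $m_j$ its restriction to $(u_{j-1},u_j]$. The total variation of $m_j$ is at most $Cu_j^{d-1}$.

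We apply the martingale method of \citet{Gordin} at each scale. If $f(t)=\phi((t,\infty))$, $t\ge0$, for a signed measure $\phi$ on $(0,\infty)$, write
$$
[f]=\int\sqrt{1\vee u}\,|\phi|(du),\qquad Y_k[f]=\int R_k(u)\,\phi(du).
$$
By Lemma~\ref{moments}, $\|Y_k[f]\|_q\le C[f]$ for $1<q<p\alpha$. Define
$$
a_j(t)=m_j((t,\infty)),\qquad A_j(t)=\int a_j(t+y)\,\rho(dy),\qquad D^j_k=Y_k[A_j]-\E\big(Y_k[A_j]\mid\F_{k-1}\big).
$$

\begin{lem}\label{mart}
In case {\rm(iii)},
\begin{equation}\label{telescope}
\sum_{k=2}^{n+1}D^j_k=\int(\tilde Q_n-\E\tilde Q_n)\,dm_j+Y_{n+1}[A_j]-Y_1[A_j].
\end{equation}
If $\max(1,2\alpha)<q<p\alpha$, then $\|Y_k[A_j]\|_q\le Cw_j$ and $\|D^j_k\|_q\le C\sqrt{\gamma_j}\,U_j^{1/2-1/q}$.
\end{lem}

\begin{lem}\label{lower}
In case {\rm(iii)}, $\sigma_J^2:=\E\big(\sum_{j\le J}D^j_1\big)^2\ge cV_J$ for all large $J$.
\end{lem}

Let $J'$ be the largest $j$ with $u_j\le b_n$. Then $U_{J'}\le n\le2U_{J'}$ and $s_n^2\asymp nV_{J'}$. By \eqref{top}, we can choose $J=J(n)\to\infty$ with $J'-J\to\infty$ so slowly that
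$$
\sum_{j=J}^{J'}\sqrt{\gamma_j}=o\big(\sqrt{V_{J'}}\big).
$$
Then $V_J\sim V_{J'}$, and $U_J/n\to0$ by \eqref{potter}.

By \eqref{lag2} with $q=2$, the scales $j>J$ contribute to $S_n-\E S_n$ a term whose $L^2$ norm is at most
$$
C\sum_{J<j\le J'}\sqrt{n\gamma_j}+Cn\sum_{j>J'}u_j^{d-1/2}\le C\sum_{j=J}^{J'}\sqrt{n\gamma_j}=o(s_n).
$$
For $j\le J$, replace $\int(Q_n-\E Q_n)\,dm_j$ by the martingale \eqref{telescope}. By \eqref{lag1}, Lemma~\ref{mart} and \eqref{potter}, the total error in $L^2$ is at most
$$
C\sum_{j\le J}w_j\le C\sqrt{V_JU_J}=o(s_n).
$$
With $D_{n,k}=\sum_{j\le J}D^j_{k+1}$, we have shown that
\begin{equation}\label{approx}
\Big\|S_n-\E S_n-\sum_{k=1}^nD_{n,k}\Big\|_2=o(s_n).
\end{equation}
In Subsection~\ref{completion} we prove that
\begin{equation}\label{conditions}
\sigma_J^2\le CV_J,\qquad\E\max_{k\le n}D_{n,k}^2=o(nV_J),\qquad\E\Big|\frac1n\sum_{k=1}^nD_{n,k}^2-\sigma_J^2\Big|=o(V_J).
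\end{equation}
The row sums of a martingale difference array converge to $N$ if the sum of squares tends to $1$ in probability and the largest square tends to $0$ in mean \citep[Theorem~3.2]{HH}. By \eqref{conditions} and Lemma~\ref{lower}, this applies to $D_{n,k}/(\sqrt n\,\sigma_J)$. Finally, \eqref{approx} gives $\Var(S_n)\sim n\sigma_J^2\asymp s_n^2$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{passage}]
{\bf Convergence.}
The process $L$ oscillates and $L_{T_k}=k$, so the strong Markov property gives (S2). By the invariance principle, $(T_{[nx]}/n^2,L_{n^2t}/n)$ converges in law to $(\tau_x,W_t)$. In particular, $\Delta$ is in the normal domain of attraction of $\tau_1$. Thus $P(\Delta>x)\sim cx^{-1/2}$, $H=2d$, $p_*=1/d$, and $b_n/n^2$ has a positive limit. The proof of Theorem~\ref{main}(ii) applies with $n^2$ in place of $b_n$, and gives the limit $\Xi=\Xi(\tau,W)$.

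\medskip\noindent{\bf Asymmetry.}
Since $W_{\tau_x}=x$,
$$
W_{\tau_x}-W_{\tau_x-v}=-W_{\tau_x-v}\ind{v\ge\tau_x}+x\ind{v\ge\tau_x}+\chi_x(v),
$$
where $\chi_x(v)=(x-W_{\tau_x-v})\ind{v<\tau_x}\ge0$. Accordingly, $\Xi=G+\Xi_1+\Xi_2$, with $G$ as above and
$$
\Xi_1=\int_0^1x\,\tau_x^{d-1}dx,\qquad
\Xi_2=(1-d)\int_0^\infty v^{d-2}\int_0^1\big(\chi_x(v)-\E\chi_x(v)\big)dx\,dv-\E\,\Xi_1.
$$
Here $\E\,\Xi_1=C\int_0^1x^{2d-1}dx<\infty$.

\begin{lem}\label{left}
$P(\Xi_2<-y)\le e^{-cy^2}$ for all large $y$.
\end{lem}

The idea is that a large variance $\Theta$ forces a large positive shift $\Xi_1$. Put $r=(1-2d)/(1-d)\in(0,1)$, so that $2-r=1/(1-d)$. Expanding the square in \eqref{Theta}, and then using Jensen's inequality for the measure $2x\,dx$, we get
\begin{equation}\label{force}
\Theta\le\int_0^12x\int_0^\infty(\tau_x+s)^{d-1}s^{d-1}ds\,dx=C\int_0^12x\,\tau_x^{2d-1}dx\le C\,\Xi_1^{\,r}.
\end{equation}
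Let $g(y)=P(G>y)$ and $\varepsilon=y^{-(2-r)}$. Then $y\varepsilon^{1/2-d}=\varepsilon^{-1/2}$, and \eqref{Theta} gives, for large $y$,
\begin{equation}\label{glow}
g(y)\ge P(\tau_1\le\varepsilon)\,P(N>\varepsilon^{-1/2})=2P(N>\varepsilon^{-1/2})^2\ge\exp(-2y^{2-r}).
\end{equation}
Suppose that $\Xi$ is symmetric, necessarily about its mean $0$. Then \eqref{shift} gives $g(y)\le P(\Xi<-y)$. Let $0<\eta<1/2$. If $\Xi<-y$, one of the events
$$
\{G<-(1+\eta)y\},\qquad\{\Xi_2<-\eta y\},\qquad\{\Xi_1\le2\eta y,\ G<-y/2\}
$$
occurs. By Lemma~\ref{left} and \eqref{force}, for large $y$,
$$
g(y)\le g((1+\eta)y)+\exp(-c\eta^2y^2)+\exp(-c\eta^{-r}y^{2-r}).
$$
For a small fixed $\eta$, the last two terms are $o(g(y))$ by \eqref{glow}. Hence $g((1+\eta)y)/g(y)\to1$, which contradicts $\E|G|<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
{\bf The scheme.}
Let $L$ be compound Poisson with a symmetric L\'evy measure $\nu$ carried by $\{|x|\ge1\}$, where $\nu(|x|>y)=(1-2/\beta)y^{-\beta}$ for $y\ge1$. Its variance is $1$. Put $t_1=\alpha/(1-2/\beta)$ and restart the rule
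$$
\Delta=\inf\big\{t\ge t_1:|L_t-L_{t-}|>(t/t_1)^{1/\beta}\big\}.
$$
The hazard rate is $\alpha/t$, so $P(\Delta>t)=(t/t_1)^{-\alpha}$ for $t\ge t_1$. Let $\kappa=\alpha\beta$, so that $\kappa<1/H\le2$. The jumps $\zeta_i=L_{T_i}-L_{T_i-}$ are iid and symmetric. The variable $|\zeta_1|$ is the product of $(\Delta/t_1)^{1/\beta}$ and an independent Pareto variable of index $\beta>\kappa$. Therefore $P(|\zeta_1|>y)\sim cy^{-\kappa}$, and
$$
\varphi(z):=\E e^{iz\zeta_1}=1-(c_0+o(1))|z|^\kappa\quad(z\to0),\qquad c_0>0.
$$
Write
$$
S_n=\sum_{i=1}^n\zeta_i\Gamma_{i,n}+S_n',\qquad\Gamma_{i,n}=\sum_{k=i}^na(T_k-T_i).
$$

\noindent{\bf The other jumps.}
Given $(T_k)$, the jumps of $L$ other than the $\zeta_i$ form a Poisson process with a symmetric intensity bounded by $ds\,\nu(dx)$. By \eqref{small},
\begin{equation}\label{negative}
\E(1+T_k)^{-r}=O(k^{-r/\alpha+\varepsilon})\qquad\text{for all }r,\varepsilon>0.
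\end{equation}
Since $|a(t)|\le C(1+t)^{d-1}$, it follows that
$$
\E(S_n')^2\le\E\int\Big(\sum_{k=1}^na(T_k-s)\Big)^2ds\le Cn\sum_{k=0}^{n-1}\E(1+T_k)^{2d-1}=O(n^{2H+\varepsilon}).
$$
Thus $n^{-1/\kappa}S_n'\to0$ in probability.

\medskip\noindent{\bf The stable limit.}
As $\alpha<1-d$, \eqref{negative} shows that the series $\Gamma_{i,\infty}$ converges absolutely in $L^2$. Its sum is not constant, because
$$
\E(\Gamma_{1,\infty}\mid\Delta_2=t)-a(0)=\int a(t+y)\,\rho(dy)
$$
is positive for large $t$ and tends to $0$. By the ergodic theorem, and since $\|\Gamma_{i,n}-\Gamma_{i,\infty}\|_2\to0$ as $n-i\to\infty$,
$$
\frac1n\sum_{i=1}^n|\Gamma_{i,n}|^\kappa\overset P\to c_1:=\E|\Gamma_{1,\infty}|^\kappa>0.
$$
Also $\max_i|\Gamma_{i,n}|=O_P(\sqrt n)=o_P(n^{1/\kappa})$. Hence
$$
\prod_{i=1}^n\varphi\big(zn^{-1/\kappa}\Gamma_{i,n}\big)\overset P\to\exp(-c_0c_1|z|^\kappa).
$$
Reveal the cycles in the order $\xi_n,\ldots,\xi_1$. Then $\Gamma_{i,n}$ is predictable, and this product is that of the conditional characteristic functions of the terms $n^{-1/\kappa}\zeta_i\Gamma_{i,n}$. When such a product tends in probability to a nonzero constant, the characteristic function of the sum has the same limit \citep{Jak}. This proves the convergence. The last assertion follows from $n^{1/\kappa}/s_n\to\infty$.
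\end{proof}

\section{Technical proofs}\label{sec:tech}

\subsection{Completion of the proof of Theorem~\ref{main}(iii)}\label{completion}

It remains to prove \eqref{conditions}. Choose $2<q<\min(p\alpha,4)$ so close to $2$ that the conjugate exponent $q'$ exceeds $2\alpha$. For $i\le j$, Lemma~\ref{mart} and \eqref{potter} give
\begin{equation}\label{orth}
\E|D_1^iD_1^j|\le\|D_1^i\|_q\|D_1^j\|_{q'}\le C\sqrt{\gamma_i\gamma_j}\,(U_i/U_j)^{1/2-1/q}\le C\sqrt{\gamma_i\gamma_j}\,2^{-c(j-i)}.
\end{equation}
Summing with $2\sqrt{\gamma_i\gamma_j}\le\gamma_i+\gamma_j$ yields $\sigma_J^2\le CV_J$.

By Lemma~\ref{mart}, \eqref{potter} and the Cauchy--Schwarz inequality, $\|D_{n,k}\|_q\le C\sqrt{V_J}\,U_J^{1/2-1/q}$. Therefore
$$
\E\max_{k\le n}D_{n,k}^2\le n^{2/q}\|D_{n,1}\|_q^2\le CnV_J(U_J/n)^{1-2/q}=o(nV_J).
$$

For the third condition, fix $i\le j\le J$ and put $Z_k=D_k^iD_k^j$ and $K=\lceil U_j\rceil$. The sequence $(Z_k)$ is $u_j$-local, by \eqref{poisson} below. From \eqref{telescope} and \eqref{lag2},
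$$
\Big\|\sum_{k=1}^KD_k^i\Big\|_q\le Cu_i^{d-1/2}\sqrt{KU_i}+Cw_i\le C\sqrt{K\gamma_i},
$$
and likewise for $j$. By the Cauchy--Schwarz inequality and Burkholder's square function inequality,
$$
\Big\|\sum_{k=1}^K|Z_k|\Big\|_{q/2}\le CK\sqrt{\gamma_i\gamma_j}.
$$
Lemma~\ref{local}, with exponents $1<q_1<q/2$, now gives
$$
\E\Big|\frac1n\sum_{k=1}^n(Z_k-\E Z_k)\Big|\le C\sqrt{\gamma_i\gamma_j}\,\varepsilon_n,\qquad\varepsilon_n=(U_J/n)^{1-1/q_1}\to0.
$$
By \eqref{orth}, the same quantity is at most $C\sqrt{\gamma_i\gamma_j}\,2^{-c(j-i)}$. Take the geometric mean of the two bounds and sum over $i\le j\le J$. The result is at most $C\sqrt{\varepsilon_n}\,V_J$, which proves \eqref{conditions}.

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{moments}]
For $i\ge0$, let
$$
O_i=\sup_{iu\le s\le(i+1)u}|L_{s\wedge\Delta}-L_{(iu)\wedge\Delta}|,\qquad\delta_i=((i+1)u)\wedge\Delta-(iu)\wedge\Delta.
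$$
For predictable $h$, the Burkholder and Kunita inequalities give
$$
\E\sup_t\Big|\int_0^th\,dL\Big|^p\le C\,\E\Big[\Big(\int h^2ds\Big)^{p/2}+\int|h|^pds\Big];
$$
see \citet[Section~4.4]{App}. By (S1), $\E O_i^p\le C\E(\delta_i^{p/2}+\delta_i)\le Cu^{p/2-1}\E\delta_i$. Let $t$ be a multiple of $u$. On $\{\Delta\le t\}$ we have $\omega(u)\le3\max_{iu<t}O_i$, so
\begin{equation}\label{osc}
\E[\omega(u)^p;\Delta\le t]\le Cu^{p/2-1}\E(\Delta\wedge t)=Cu^{p/2}\,\frac{t/u}{U(t)}.
\end{equation}
Since $P(\Delta>t/2)\le2/U(t)$, H\"older's inequality gives
\begin{equation}\label{shell}
\E[\omega(u)^q;t/2<\Delta\le t]\le Cu^{q/2}\,\frac{(t/u)^{q/p}}{U(t)}.
\end{equation}
If $q<p\alpha$, Potter's bounds allow us to sum over $t=2u,4u,\ldots$, and we obtain
\begin{equation}\label{long}
\E[\omega(u)^q;\Delta>u]\le Cu^{q/2}/U(u).
\end{equation}

\noindent{\bf Part (ii).}
For $1\le t\le u$ we have $\omega(u)=\omega(t)$ on $\{\Delta\le t\}$. By \eqref{shell}, the event $\{t/2<\Delta\le t\}$ therefore contributes at most $Ct^{q/2}/U(t)$. The event $\{\Delta\le1\}$ contributes at most $C$. As $q/2>\alpha$, the sum of these bounds over $t=2^{-i}u\ge1$ is at most $Cu^{q/2}/U(u)$. Together with \eqref{long}, this proves (ii).

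\medskip\noindent{\bf Part (i).}
Let $\eta=L_\Delta\ind{\Delta\le u}$. Optional stopping gives $\E L_{\Delta\wedge u}=0$ and $\E L_{\Delta\wedge u}^2=u/U(u)$. With \eqref{U} and \eqref{osc}, we get
$$
|\E\eta|=|\E[L_{\Delta\wedge u};\Delta>u]|\le\frac{\sqrt u}{U(u)},\qquad\E\eta^2\le\frac u{U(u)},\qquad\E|\eta|^p\le\frac{Cu^{p/2}}{U(u)}.
$$
Let $(\eta_i,\omega_i)$ be the copy of $(\eta,\omega(u))$ built from $\xi_{1-i}$, and put $K=\lceil U(u)\rceil$. On $\{-T_{-lK}>u\}$, each $R_0(v)$ with $v\le u$ consists of complete cycles of length at most $u$ and of a final piece of one more cycle. On this event, therefore,
$$
\sup_{v\le u}|R_0(v)|\le M_l:=\max_{k\le lK}\Big|\sum_{i=1}^k\eta_i\Big|+\max_{i\le lK}\omega_i.
$$
Take $q<r<p\alpha$. Apply the Doob and Rosenthal inequalities to the first maximum, and \eqref{osc} and \eqref{long} to the second. This gives $\|M_l\|_r\le Cl\sqrt u$. We split according to the first $l$ with $-T_{-lK}>u$. By H\"older's inequality and \eqref{small},
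$$
\Big\|\sup_{v\le u}|R_0(v)|\Big\|_q\le\sum_{l\ge1}\|M_l\|_r\,P(T_{(l-1)K}\le u)^{1/q-1/r}\le C\sqrt u.
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
We use coupling and martingale projections, as in \citet{Wu}. Let $K=\lceil U(u)\rceil$, and let $\Sigma_l$ be the sum of the $Z_k$ over $(l-1)K<k\le lK$. Let $\Sigma_l'$ be the same sum after $(\xi_i)_{i\le0}$ is replaced by an independent copy. By locality and \eqref{small},
$$
\|\E(\Sigma_l\mid\F_0)-\E\Sigma_l\|_q\le\|\Sigma_l-\Sigma_l'\|_q\le2\Lambda P(T_{(l-1)K}\le u)^{1/q-1/r}\le C\Lambda e^{-cl}.
$$
Consequently,
$$
\Sigma_l-\E\Sigma_l=\sum_{i\ge0}\Big(\E(\Sigma_l\mid\F_{(l-i)K})-\E(\Sigma_l\mid\F_{(l-i-1)K})\Big).
$$
For fixed $i$, the terms on the right are martingale differences in $l$, of $L^q$ norm at most $C\Lambda e^{-ci}$. By Burkholder's inequality, their sum over $l\le n/K$ has norm at most $C\Lambda e^{-ci}(n/K)^{\theta(q)}$. Sum over $i$, and bound the incomplete last block by $2\Lambda$.
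\end{proof}

\begin{proof}[Proof of Lemma~\ref{mart}]
For $k\ge1$ we have $R_k(u)=L_{T_k}-L_{(T_k-u)_+}+R_0((u-T_k)_+)$. Hence, if $[f]<\infty$,
\begin{equation}\label{step}
Y_k[f]=I_k[f]+Y_0[f(T_k+\cdot)],\qquad I_k[f]=\int\big(L_{T_k}-L_{(T_k-u)_+}\big)\phi(du).
\end{equation}
The function $A_j$ vanishes on $[u_j,\infty)$ and has total variation at most $Cu_j^{d-1}U_j$. Thus $[A_j]\le Cw_j$, which bounds $Y_k[A_j]$.

The renewal equation reads $\E A_j(\Delta+\cdot)=A_j-a_j$. So \eqref{step} gives
$$
\E(Y_1[A_j]\mid\F_0)=\E I_1[A_j]+Y_0[A_j]-Y_0[a_j].
$$
Taking expectations shows that $\E I_1[A_j]=\E Y_0[a_j]$. Therefore
\begin{equation}\label{poisson}
D_k^j=Y_k[A_j]-Y_{k-1}[A_j]+Y_{k-1}[a_j]-\E Y_0[a_j],
\end{equation}
and \eqref{telescope} follows by summation.

The bound on $D^0_k$ is clear, so let $j\ge1$. By (K), the density of $m_j$, extended by zero, has total variation at most $Cu_j^{d-2}$. Translating it by $t$ changes it by at most $Cu_j^{d-2}|t|$ in $L^1$. Integration against $\rho$ on $[0,u_j]$ gives
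\begin{equation}\label{translate}
[A_j(t+\cdot)-A_j(t'+\cdot)]\le Cw_j\min\big(1,|t-t'|/u_j\big),\qquad t,t'\ge0.
\end{equation}
Now use \eqref{step}, \eqref{translate} and the independence of $\Delta$ and $\F_0$:
$$
\|D_1^j\|_q\le2\|Y_1[A_j]-Y_0[A_j]\|_q\le Cu_j^{d-1}U_j\|\omega(u_j)\|_q+Cw_j\|1\wedge(\Delta/u_j)\|_q.
$$
By Lemma~\ref{moments}(ii) and the definition of $U$, both terms are at most $Cw_jU_j^{-1/q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lower}]
We show that a small variance would make the rescaled path $R_0$ asymptotically deterministic, and that this would force a Brownian path to be linear.

\medskip\noindent{\bf Reduction to one scale.}
Let $\mathcal E=L^1((0,\infty),\sqrt{1\vee v}\,dv)$. For $u\ge1$ and $\psi\in\mathcal E$, let $|\psi|_u$ be the standard deviation of
$$
u^{-1/2}\int_0^\infty R_0(uv)\psi(v)\,dv.
$$
This is a seminorm, and $|\psi|_u\le C\|\psi\|_{\mathcal E}$ by Lemma~\ref{moments}. Put $A=\sum_{i\le J}A_i$. For $u=u_j$ and $t,t'\in[1,2]$, define
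$$
g_{j,J}(s)=-\frac{A'(us)}{u^{d-2}U(u)}\quad(s\ge1),\qquad\psi^{j,J}_{t,t'}(v)=g_{j,J}(t+v)-g_{j,J}(t'+v).
$$
Then $Y_0[A(ut+\cdot)]-Y_0[A(ut'+\cdot)]$ has standard deviation $w_j|\psi^{j,J}_{t,t'}|_u$.

By \eqref{step}, the conditional variance of $\sum_{i\le J}D_1^i$ given $\xi_1$ is $\varsigma(\Delta)^2$, where $\varsigma(t)$ is the standard deviation of $Y_0[A(t+\cdot)]-Y_0[\E A(\Delta+\cdot)]$. The triangle inequality gives
$$
w_j|\psi^{j,J}_{t,t'}|_u\le\varsigma(ut)+\varsigma(ut').
$$
Let $\pi_j$ be the law of $\Delta/u_j$ given $u_j<\Delta\le2u_j$. This event has probability at least $c/U_j$ for $j\ge j_0$, by \eqref{U}. Hence
$$
\sigma_J^2\ge\E\,\varsigma(\Delta)^2\ge c\sum_{j=j_0}^J\gamma_je_{j,J},\qquad e_{j,J}=\iint|\psi^{j,J}_{t,t'}|_{u_j}^2\,\pi_j(dt)\,\pi_j(dt').
$$
For fixed $l$, \eqref{top} gives $\sum_{j=l}^{J-l}\gamma_j\ge c_lV_J$ for large $J$. So it suffices to find $l\ge j_0$ such that $e_{j,J}\ge1/l$ whenever $l\le j\le J-l$. Suppose there is none. Then, along some sequence,
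$$
j\to\infty,\qquad J-j\to\infty,\qquad e_{j,J}\to0.
$$
Since $\mathcal E$ is separable, we may also assume that $|\cdot|_u$, with $u=u_j$, converges to a continuous seminorm $|\cdot|_\infty$, uniformly on compact subsets of $\mathcal E$.

\medskip\noindent{\bf The limiting seminorm vanishes.}
We have
$$
g_{j,J}(s)=\int\frac{-a'(u(s+y))}{u^{d-2}}\ind{s+y\le2^{J-j}}\frac{\rho(u\,dy)}{U(u)}.
$$
The ratio $\rho[0,uy]/U(u)$ tends to $cy^\alpha$ and is at most $C(1\vee y)$. By (K), $g_{j,J}(s)$ therefore tends to $c's^{\alpha+d-2}$, boundedly on $[1,\infty)$, with $c'>0$. Only the $A_i$ with $i>j+l$ contribute to $\psi^{j,J}_{t,t'}(v)$ for $v>2^l$. Thus \eqref{translate} and \eqref{U} give
$$
\int_{2^l}^\infty|\psi^{j,J}_{t,t'}(v)|\sqrt v\,dv\le C\sum_{i>j+l}\frac{w_i}{w_j}2^{j-i}\le C2^{-l(1/2-d)}.
$$
It follows that $\psi^{j,J}_{t,t'}$ converges in $\mathcal E$, uniformly in $t,t'\in[1,2]$, to
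$$
\psi_{t,t'}(v)=c'\big((t+v)^{\alpha+d-2}-(t'+v)^{\alpha+d-2}\big).
$$
The laws $\pi_j$ converge to a law with support $[1,2]$. Since $e_{j,J}\to0$, continuity gives $|\psi_{t,t'}|_\infty=0$ for all $t,t'\in[1,2]$.

These functions span a dense subspace of $\mathcal E$. Indeed, suppose that $|h(v)|\le C\sqrt{1\vee v}$ and that $\int\psi_{t,t'}h\,dv=0$ for all $t,t'$. Differentiating in $t$, with $r=3-\alpha-d>2$, we obtain
$$
0=\Gamma(r)\int_0^\infty\frac{h(v)\,dv}{(t+v)^r}=\int_0^\infty e^{-\lambda t}\lambda^{r-1}\int_0^\infty e^{-\lambda v}h(v)\,dv\,d\lambda,\qquad1<t<2.
$$
Uniqueness of Laplace transforms, used twice, gives $h=0$. By the Hahn--Banach theorem the span is dense, and so $|\cdot|_\infty\equiv0$.

\medskip\noindent{\bf The contradiction.}
Let $Z_k^\lambda=u^{-1/2}Y_k[e^{-\lambda\,\cdot/u}]$ for $\lambda>0$. Its standard deviation is $|\lambda e^{-\lambda\,\cdot}|_u$, which tends to $0$, and its mean is bounded. Along a subsequence, $Z_0^\lambda$ thus converges in $L^2$ to a constant $z_\lambda$, for every rational $\lambda>0$. By stationarity, so does $Z_n^\lambda$, where $n=\lceil U(u)\rceil$. Since $u\sim b_n$, we may also assume that $(T_n/u,L_{u\,\cdot}/\sqrt u)$ converges in law to a pair $(\tau,W)$, where $\tau>0$ is stable and $W$ is a Brownian motion.

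By \eqref{step},
$$
Z_n^\lambda-e^{-\lambda T_n/u}Z_0^\lambda=u^{-1/2}I_n[e^{-\lambda\,\cdot/u}].
$$
In the limit, almost surely and for all rational $\lambda>0$,
$$
F(\lambda):=W_\tau-\lambda\int_0^\tau e^{-\lambda(\tau-s)}W_s\,ds=z_\lambda(1-e^{-\lambda\tau}).
$$
As $\tau$ has no atoms, we can choose two realizations $(\tau,W)$ and $(\hat\tau,\hat W)$ satisfying these identities, with $\tau/\hat\tau$ irrational and $W$ linear on no interval. Both sides of
$$
F(\lambda)(1-e^{-\lambda\hat\tau})=\hat F(\lambda)(1-e^{-\lambda\tau})
$$
are entire, so the equality extends to $\mathbb C$. Hence $F(2\pi ik/\tau)=0$ for every integer $k\ne0$. This says that the Fourier coefficients of $W_s-sW_\tau/\tau$ on $[0,\tau]$ vanish at every nonzero frequency. So $W$ is linear on $[0,\tau]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{left}]
For an integrable variable $V$, let $\mathsf s(V)$ be the least $s$ such that
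$$
\E e^{-z(V-\E V)}\le e^{z^2s^2/2}\qquad\text{for all }z\ge0.
$$
By Jensen's inequality, $\mathsf s$ is subadditive for sums and integrals. For independent summands, $\mathsf s^2$ is subadditive. If $V\ge0$, then $\mathsf s(V)\le\|V\|_2$, because $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

By Williams' time reversal theorem \citep[Chapter~VII, \S4]{RY}, $(x-W_{\tau_x-v})_{0\le v\le\tau_x}$ is a three-dimensional Bessel process started at $0$ and killed at its last visit to $x$. Hence $\|\chi_x(v)\|_4\le C\sqrt v$, and $\bar\chi(v)=\int_0^1\chi_x(v)\,dx$ satisfies $\mathsf s(\bar\chi(v))\le C\sqrt v$.

For a better bound at small $v$, partition $\{v<\tau_x\}$ into the events
$$
E_{x,l}=\big\{\tau_x-\tau_{(x-(l-1)\sqrt v)_+}\le v<\tau_x-\tau_{(x-l\sqrt v)_+}\big\},\qquad l\ge1.
$$
The event is empty if $(l-1)\sqrt v\ge x$. Otherwise its probability is at most $P(\tau_{(l-1)\sqrt v}\le v)\le e^{-(l-1)^2/2}$. Thus
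$$
\|\chi_x(v)\mathbf 1_{E_{x,l}}\|_2\le C\sqrt v\,e^{-(l-1)^2/8}.
$$
Moreover, $\chi_x(v)\mathbf 1_{E_{x,l}}$ depends only on the piece of $W$ between $\tau_{(x-l\sqrt v)_+}$ and $\tau_x$. Cut $[0,1]$ into consecutive intervals of length $l\sqrt v$, the last possibly shorter. By the strong Markov property, the integrals over the even-numbered intervals are independent, and so are those over the odd-numbered ones. They are nonnegative, so
$$
\mathsf s\Big(\int_0^1\chi_x(v)\mathbf 1_{E_{x,l}}\,dx\Big)\le C(l\sqrt v)^{1/2}\sqrt v\,e^{-(l-1)^2/8}.
$$
Summing over $l$ gives $\mathsf s(\bar\chi(v))\le Cv^{3/4}$. Since $1/4<d<1/2$,
$$
\mathsf s(\Xi_2)\le C\int_0^\infty v^{d-2}\min(v^{3/4},v^{1/2})\,dv<\infty.
$$
The exponential Markov inequality concludes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Applebaum(2009)]{App}
Applebaum, D. (2009). \emph{L\'evy Processes and Stochastic Calculus}, 2nd edition. Cambridge University Press.

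\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Brandes and Curato(2019)]{BC}
Brandes, D.-P. and Curato, I.~V. (2019). On the sample autocovariance of a L\'evy driven moving average process when sampled at a renewal sequence. \emph{J. Statist. Plann. Inference}, 203:20--38.

\bibitem[Chen and Rosen(2009)]{CR}
Chen, X. and Rosen, J. (2009). Large deviations and renormalization for Riesz potentials of stable intersection measures. arXiv:0910.3371.

\bibitem[Gordin(1969)]{Gordin}
Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10:1174--1176.

\bibitem[Greenwood and Perkins(1983)]{GP}
Greenwood, P. and Perkins, E. (1983). A conditioned limit theorem for random walk and Brownian local time on square root boundaries. \emph{Ann. Probab.}, 11:227--261.

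\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Jakubowski(1986)]{Jak}
Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.}, 14:902--915.

\bibitem[Li et~al.(2014)]{Li}
Li, Y., Mykland, P.~A., Renault, E., Zhang, L., and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory}, 30:580--605.

\bibitem[Ould Haye and Philippe(2024)]{OP24}
Ould Haye, M. and Philippe, A. (2024). Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

\bibitem[Ould Haye and Philippe(2026)]{OP26}
Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

\bibitem[Philippe and Viano(2008)]{PV}
Philippe, A. and Viano, M.-C. (2008). Random sampling of long-memory stationary processes. arXiv:0810.1718.

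\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer.

\bibitem[Rosenbaum and Tankov(2010)]{RT}
Rosenbaum, M. and Tankov, P. (2010). Asymptotic results and statistical procedures for time-changed L\'evy processes sampled at hitting times. arXiv:1007.1414.

\bibitem[Wu(2005)]{Wu}
Wu, W.~B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154.

\end{thebibliography}
\end{document}
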